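\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exmp}[thm]{Example}

\title{Actuation attacks on constrained linear systems:\\ a two-trajectory proof of a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns a discrete-time linear system with compact constraint sets, whose input is shared between a defender and an attacker. For a real, positive dominant eigenvalue, Trodden, Maestre and Ishii gave a threshold on the attacker's share above which no defence can enforce the state constraint for a prescribed number of steps. We derive the threshold by comparing two trajectories, using one scalar induction and no set arithmetic. Two examples show that the original statement is false as printed: its constant has to be computed from a left eigenvector and, if the state constraint set is asymmetric, from the width of that set. With these corrections, we prove the same formula for every positive horizon and every positive eigenvalue whose mode is affected by the input.
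\end{abstract}

\section{Introduction}

An attacker who takes over part of the range of an actuator both disturbs the plant and weakens its controller. It is natural to ask how large that part must be before a state constraint becomes impossible to enforce. \citet[Theorem~16]{TMI19} gave a closed-form sufficient condition for systems whose dominant eigenvalue is real and positive. Their proof encloses the robust constraint-admissible sets by means of a second sequence of sets, reduces emptiness of these to emptiness of a third sequence, and then estimates a support function.

In this paper, we obtain the formula directly. The system is run twice from the same state, under two opposite constant attacks, and the gap between the runs is measured along a left eigenvector. The defender's first move is the same in both runs. After $k$ steps, therefore, the attacker has had $k$ moves to open the gap and the defender only $k-1$ to close it. If both runs are to satisfy the constraint, the gap cannot exceed the width of the constraint set. That inequality, solved for the attacker's share, is the threshold.

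We note that the printed theorem cannot be proved word for word, because it is false (Section~\ref{sec:ex}). Its constant is the smaller of two one-sided ratios, taken along an eigenvector of the state matrix $A$. The eigenvector must instead belong to $A^\top$, and the smaller ratio must be replaced by the mean of the two. The second change has no effect when the state constraint set is symmetric, and in general nothing below the mean will do (Remark~\ref{rem:mean}). Theorem~\ref{thm:main} makes these two changes, retains the formula and the conclusion, and puts no additional assumption on the system.

The closest work is the sequel by the same authors \citep{TMI25}, which treats general additive disturbances and general spectra. It already uses left eigenvectors and tests both directions, so the credit for those two ingredients belongs there. Its Theorem~1, on positive eigenvalues, takes the larger of two one-sided thresholds and is proved through the same three sequences of sets; it too follows from our argument (Remark~\ref{rem:sequel}). Earlier, \citet{SSC17} studied critical disturbance scalings for stable systems without a control input. Our tools are classical. Real eigenvectors of $A^\top$ appear as obstructions to constrained control in \citet{Brammer72} and, with hostile inputs, in \citet{BO22}. Tracking the growth of an uncertainty that the controller cannot remove is familiar from lower bounds on data rates \citep{NFZE07}.

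\emph{Notation:} For a non-empty compact set $Y\subset\mathbb{R}^n$, write $h_Y(p)\triangleq\max_{y\in Y}p^\top y$. The width of $Y$ along $p$ is
\[
\omega_p(Y)\triangleq\max_{y,y'\in Y}p^\top(y-y')=h_Y(p)+h_Y(-p).
\]
For a matrix or scalar $M$, $MY\triangleq\{My:y\in Y\}$. The spectral radius of $A$ is $\rho_A$. Given $\lambda>0$, we put $s_0\triangleq0$ and $s_{k+1}\triangleq\lambda s_k+1$, so that $s_k=1+\lambda+\dots+\lambda^{k-1}$.

\section{Problem statement}

The model is that of \citet{TMI19}:
\begin{equation}\label{eq:dyn}
x_{k+1}=Ax_k+B(v_k+a_k),\qquad v_k\in(1-\alpha)U,\quad a_k\in\alpha U.
\end{equation}
Here $x_k\in\mathbb{R}^n$ is the state, $v_k\in\mathbb{R}^m$ the defender's input, $a_k\in\mathbb{R}^m$ the attacker's input, and $\alpha\in[0,1)$ the attacker's share. The defender has to enforce $x_k\in X$.

\begin{assum}\label{as:basic}
The sets $X\subset\mathbb{R}^n$ and $U\subset\mathbb{R}^m$ are non-empty and compact.
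\end{assum}

\citet{TMI19} require in addition that $(A,B)$ be reachable, that $X$ and $U$ be convex with the origin in their interiors, and that $U=-U$. Our main theorem needs none of these. The problem is to find shares $\alpha$ for which every defence can be defeated within a given number of steps.

\section{Preliminary analysis}

We first fix what the defender is allowed to do.

\begin{defn}[Defence strategy; undefendable attack set]
A \emph{defence strategy} selects each $v_k\in(1-\alpha)U$ as a function of $x_0,\dots,x_k$. The attack set $\alpha U$ is \emph{undefendable} if, for every $x_0\in X$ and every defence strategy, some sequence of attacks in $\alpha U$ takes the state out of $X$.
\end{defn}

\begin{rem}
We shall use only one feature of this information pattern: $v_0$ does not depend on the attack.
\end{rem}

\section{Robust constraint-admissible sets}

The argument is no longer for the general system
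\begin{equation}\label{eq:gen}
x_{k+1}=Ax_k+Bv_k+w_k,\qquad v_k\in V,\quad w_k\in W,
\end{equation}
where $V$, $W$ and the state constraint set $X$ are non-empty and compact. System~\eqref{eq:dyn} is the case $V=(1-\alpha)U$, $W=\alpha BU$.

\subsection{The known recursion}

The $i$-step robust constraint-admissible sets are given by the standard recursion \citep{Bertsekas72}, which we take as their definition: $C_0\triangleq X$ and
\begin{equation}\label{eq:C}
C_{i+1}\triangleq\{x\in X:\ \exists v\in V\ \ \forall w\in W,\ \ Ax+Bv+w\in C_i\}.
\end{equation}
We put $C_\infty\triangleq\bigcap_{i\ge0}C_i$. Unwinding~\eqref{eq:C} shows that $C_i$ consists of the states from which feedback can guarantee $x_0,\dots,x_i\in X$. If the controls have to be fixed in advance, one obtains a subset of $C_i$, so the emptiness results below cover that convention too.

\subsection{A width inequality}

The following proposition is the whole of the argument. Its proof, in Appendix~\ref{app:width}, uses only~\eqref{eq:gen} and~\eqref{eq:C}.

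\begin{prop}\label{prop:width}
Let $p\in\mathbb{R}^n$ satisfy $A^\top p=\lambda p$ with $\lambda>0$. If $C_i\neq\emptyset$, then
\begin{equation}\label{eq:width}
s_k\,\omega_p(W)-s_{k-1}\,\omega_p(BV)\le\omega_p(X),\qquad 1\le k\le i.
\end{equation}
\end{prop}

\begin{rem}\label{rem:sequel}
In our notation, Theorem~1 of \citet{TMI25} states that the sets~\eqref{eq:C} are empty for all $i\ge k$ if
\[
s_k\,h_W(z)>h_X(z)+s_{k-1}\,h_{-BV}(z)\qquad\text{for both } z=p \text{ and } z=-p.
\]
The sum of these two inequalities contradicts~\eqref{eq:width}, so that theorem follows from Proposition~\ref{prop:width}.
\end{rem}

\section{How large a share does the attacker need?}

We return to system~\eqref{eq:dyn} and write $C_i^\alpha$ for its sets~\eqref{eq:C}.

\begin{assum}\label{as:eig}
The vector $p\in\mathbb{R}^n$ and the number $\lambda>0$ satisfy $A^\top p=\lambda p$ and $\omega_p(BU)>0$.
\end{assum}

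Under the hypotheses of \citet{TMI19}, this holds for $\lambda=\rho_A$ and every associated real left eigenvector $p$. Indeed, $p^\top B=0$ would give $p^\top A^jB=0$ for all $j$, contrary to reachability, and $U$ has non-empty interior. Define
\[
H\triangleq\frac{\omega_p(X)}{\omega_p(BU)}.
\]

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:basic} and~\ref{as:eig} hold, and let $i^\star\ge1$ be an integer. If
\begin{equation}\label{eq:bound}
\alpha>\bar\alpha_{i^\star}\triangleq\frac{H+s_{i^\star-1}}{s_{i^\star-1}+s_{i^\star}}
=\begin{dcases}
\frac{1+H(1-\lambda)-\lambda^{i^\star-1}}{2-\lambda^{i^\star-1}-\lambda^{i^\star}}, & \lambda\ne1,\\
\frac{H+i^\star-1}{2i^\star-1}, & \lambda=1,
\end{dcases}
\end{equation}
then $C_i^\alpha=\emptyset$ for all $i\ge i^\star$.
\end{thm}

\begin{rem}\label{rem:printed}
Theorem~16 of \citet{TMI19} is this statement with $\lambda=\rho_A$ and with $H$ replaced by
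\[
H_{XU}\triangleq\min_{z\in\mathcal{V}}h_X(z)/h_{BU}(z),
\]
where $\mathcal{V}$ consists of linearly independent dominant eigenvectors of $A$ and their negatives. (Its further condition $\bar\alpha_{i^\star}<1$ follows from $\alpha<1$, and $i^\star\ge1$ must be understood since $C_0^\alpha=X$.) When $U=-U$, our $H$ is the mean of $h_X(z)/h_{BU}(z)$ over $z=\pm p$. If also $X=-X$, and $\mathcal{V}$ is formed from left eigenvectors, then taking $p$ to be the minimizer gives exactly $H=H_{XU}$.
\end{rem}

The two corollaries of the original theorem have the following counterparts. In the first, $u^+$ and $u^-$ denote a maximizer and a minimizer of $p^\top Bu$ over $U$. The second shows that the one-sided ratio, along a left eigenvector, remains valid over an infinite horizon.

\begin{cor}\label{cor:attack}
Under the hypotheses of Theorem~\ref{thm:main}, including~\eqref{eq:bound}, the attack set $\alpha U$ is undefendable. For each $x_0$ and each defence strategy, at least one of the constant attacks $a_k\equiv\alpha u^+$ and $a_k\equiv\alpha u^-$ gives $x_{i^\star}\notin X$.
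\end{cor}

\begin{cor}\label{cor:infty}
Let Assumptions~\ref{as:basic} and~\ref{as:eig} hold, let $U=-U$, and put $H_{\min}\triangleq\min\{h_X(p),h_X(-p)\}/h_{BU}(p)$. Then $C_\infty^\alpha=\emptyset$ whenever
\[
\alpha>\begin{dcases}
\frac{1+H_{\min}(1-\lambda)}{2}, & \lambda<1,\\
\frac{1}{1+\lambda}, & \lambda\ge1.
\end{dcases}
\]
\end{cor}

For the following scalar systems, Theorem~\ref{thm:main} is exact.

\begin{prop}\label{prop:exact}
Let $n=m=1$, $A=\lambda>0$, $B=1$, $U=[-1,1]$ and $X=[c-H,c+H]$ with $H>0$. Suppose that $c=0$ or $\lambda=1$. Then, for $i\ge1$, $C_i^\alpha=\emptyset$ if and only if $\alpha>\min_{1\le k\le i}\bar\alpha_k$.
\end{prop}

\begin{rem}\label{rem:mean}
Take $\lambda=1$ in Proposition~\ref{prop:exact}. The one-sided ratios $H+c$ and $H-c$ can then be any two positive numbers. The exact threshold $\min_{k\le i}\bar\alpha_k$ is strictly increasing in $H$, and it lies in $(0,1)$ for large $i$ because $\bar\alpha_k\to1/2$. Hence a function of the two ratios that is anywhere smaller than their mean cannot replace $H$ in~\eqref{eq:bound}.
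\end{rem}

\section{Illustrative examples}\label{sec:ex}

Two examples show that each correction is needed independently of the other. Both satisfy every hypothesis of \citet[Theorem~16]{TMI19}, with $U=[-1,1]$ and $\rho_A=1/2$. Both use a constant defence, so it is immaterial whether feedback is allowed.

\begin{exmp}[Right eigenvectors fail]\label{ex:right}
Let
\[
A=\begin{bmatrix}0.5&-0.4\\0&0\end{bmatrix},\qquad
B=\begin{bmatrix}1\\1\end{bmatrix},\qquad X=[-1,1]^2.
\]
For $j\ge1$ we have $A^jB=(0.2\cdot2^{-j},\,0)^\top$; in particular, $(A,B)$ is reachable. The dominant right eigenvector $(1,0)^\top$ gives $H_{XU}=1$, and the printed threshold for $i^\star=2$ is $4/5$. Now take $\alpha=5/6>4/5$, $x_0=0$ and $v_k\equiv0$. Under any attack, the first state coordinate has modulus at most
\[
\alpha\Bigl(1+0.2\sum_{j\ge1}2^{-j}\Bigr)=1,
\]
and the second has modulus at most $\alpha$. Thus $0\in C_\infty^\alpha$, although the printed theorem asserts $C_2^\alpha=\emptyset$. The left eigenvector $p=(5,-4)^\top$ gives $H=9$, for which every threshold in~\eqref{eq:bound} exceeds $1$.
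\end{exmp}

\begin{exmp}[The smaller ratio fails]\label{ex:min}
Let $A=1/2$, $B=1$ and $X=[-2,1/4]$. Left and right eigenvectors now coincide, and the printed threshold for $i^\star=1$ is $H_{XU}=1/4$. Take $\alpha=1/2$ and $v_k\equiv-1/2$. The total input lies in $[-1,0]$, so a state in $[-2,0]$ never leaves that interval. Thus $[-2,0]\subseteq C_\infty^\alpha$, although the printed theorem asserts $C_1^\alpha=\emptyset$. The corrected constant is $H=9/8$, for which every threshold in~\eqref{eq:bound} exceeds $25/32$.
\end{exmp}

\section{Discussion}

The proofs in \citet{TMI19,TMI25} have three stages, none of which is needed here.
\begin{enumerate}
\item They first enclose $C_i$ in an intersection of preimages of auxiliary sets $T_j$. This requires rules for passing Minkowski sums and differences through intersections and preimages. We follow a single point of $C_i$ forwards in time, so the set itself is never estimated.
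\item They next reorder the alternating sums and differences in $T_i$ to reach a set $S_i$, built from $i$ disturbance terms and $i-1$ control terms. That count is theirs. In our proof it arises because the common first control cancels when the two trajectories are subtracted.
\item Finally, they bound the support function of $S_i$ and deduce emptiness. Both errors of the 2019 version occur at this stage: $Az=\rho_Az$ is used to evaluate $(A^j)^\top z$ (see Example~\ref{ex:right}), and negative support in one direction is taken to imply emptiness (see Example~\ref{ex:min}). We need only that two points of $X$ differ along $p$ by at most its width.
\end{enumerate}

The proof also exhibits a pair of attacks of which one must succeed (Corollary~\ref{cor:attack}). Attack design is treated by \citet[Section~VI-C]{TMI25} as well, and we claim no priority on that point. Since only the coordinate $p^\top x$ is examined, condition~\eqref{eq:bound} remains, in general, sufficient but not necessary.

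\section{Conclusions and future work}

For a positive eigenvalue whose mode is affected by the input, the threshold of \citet{TMI19} follows from one scalar recursion for the gap between two trajectories, once its constant is corrected to a ratio of widths along a left eigenvector. The same recursion gives Theorem~1 of \citet{TMI25}. The results of that paper on negative and complex eigenvalues are not reproved here, and it would be of interest to shorten their proofs in the same way.

\appendix

\section{Proof of Proposition~\ref{prop:width}}\label{app:width}

Choose $w^+,w^-\in W$ with $p^\top(w^+-w^-)=\omega_p(W)$. Let $x_k^+$ and $x_k^-$ be trajectories of~\eqref{eq:gen} from a common state $x_0$, under the constant disturbances $w^+$ and $w^-$ and any controls $v_k^\pm\in V$ with $v_0^+=v_0^-$. Put $d_k\triangleq p^\top(x_k^+-x_k^-)$. Then $d_1=\omega_p(W)$ and, since $p^\top A=\lambda p^\top$,
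\[
d_{k+1}=\lambda d_k+\omega_p(W)+p^\top B(v_k^+-v_k^-)\ \ge\ \lambda d_k+\omega_p(W)-\omega_p(BV).
\]
As $\lambda>0$ and $s_{k+1}=\lambda s_k+1$, induction on $k\ge1$ gives
\begin{equation}\label{eq:gap}
d_k\ge s_k\,\omega_p(W)-s_{k-1}\,\omega_p(BV).
\end{equation}
Now let $x_0\in C_i$, and in each run use the controls supplied by~\eqref{eq:C}. The first control serves for every disturbance, so it can be shared by the two runs. For $1\le k\le i$ we then have $x_k^\pm\in C_{i-k}\subseteq X$, and hence $d_k\le\omega_p(X)$. \qed

\section{Proof of Theorem~\ref{thm:main}}

Suppose that $C_i^\alpha\ne\emptyset$ for some $i\ge i^\star$. Take $k=i^\star$, $W=\alpha BU$ and $V=(1-\alpha)U$ in~\eqref{eq:width}, and divide by $\omega_p(BU)$:
\[
\alpha s_{i^\star}-(1-\alpha)s_{i^\star-1}\le H.
\]
This says that $\alpha\le\bar\alpha_{i^\star}$, a contradiction. The closed forms in~\eqref{eq:bound} follow from $s_k=(1-\lambda^k)/(1-\lambda)$ for $\lambda\ne1$ and $s_k=k$ for $\lambda=1$. \qed

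\section{Proofs of Corollaries~\ref{cor:attack} and~\ref{cor:infty}}

For Corollary~\ref{cor:attack}, take $w^\pm=\alpha Bu^\pm$. A defence strategy uses the same $v_0$ against both attacks, so~\eqref{eq:gap} applies. With~\eqref{eq:bound}, it gives $d_{i^\star}>\omega_p(X)$. Hence $x_{i^\star}^+$ and $x_{i^\star}^-$ cannot both lie in $X$. \qed

\medskip
For Corollary~\ref{cor:infty}, suppose first that $\lambda\ge1$. Then $s_k\to\infty$, so
\[
\bar\alpha_k=\frac{H+s_{k-1}}{1+(1+\lambda)s_{k-1}}\longrightarrow\frac{1}{1+\lambda},
\]
and Theorem~\ref{thm:main} applies for large $i^\star$.

Suppose next that $\lambda<1$. Choose the sign of $p$ so that $h_X(p)\le h_X(-p)$, and put $b\triangleq h_{BU}(p)>0$. Since $U=-U$, the attack $a_k\equiv\alpha u^+$ gives $p^\top x_{k+1}\ge\lambda p^\top x_k+(2\alpha-1)b$ for all admissible controls. If $x_0\in C_\infty^\alpha$, then for each $i$ some such controls achieve $x_i\in X$, so
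\[
h_X(p)\ge\lambda^ip^\top x_0+(2\alpha-1)\,b\,s_i.
\]
Letting $i\to\infty$ yields $2\alpha-1\le(1-\lambda)H_{\min}$, contrary to the hypothesis. \qed

\section{Proof of Proposition~\ref{prop:exact}}

The ``if'' part is Theorem~\ref{thm:main} with $p=1$. Conversely, suppose that $\alpha\le\bar\alpha_k$ for $1\le k\le i$. This means that
\[
g_k\triangleq\alpha s_k-(1-\alpha)s_{k-1}\le H,\qquad 1\le k\le i,
\]
and we have $g_1=\alpha$ and $g_{k+1}=\lambda g_k+2\alpha-1$. Since $\lambda c=c$, the deviation $e_k\triangleq x_k-c$ obeys $e_{k+1}=\lambda e_k+v_k+a_k$. Start from $e_0=0$, and let $v_k$ be the point of $(1-\alpha)U$ nearest to $-\lambda e_k$. Under any attack, $|e_1|\le g_1$ and
\[
|e_{k+1}|\le\max\{0,\ \lambda|e_k|-(1-\alpha)\}+\alpha=\max\{g_1,\ \lambda|e_k|+2\alpha-1\}.
\]
By induction, $|e_k|\le\max_{1\le j\le k}g_j\le H$ for $1\le k\le i$. Hence $c\in C_i^\alpha$. \qed

\end{document}
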